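\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Identification of Latent Group Effects without Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
The effect of an unobserved group on an outcome can be recovered from a
calibrated membership probability. We show that calibration is unnecessary
once there are three or more latent classes. It suffices that the scores
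\emph{rank} units correctly within pairs of classes. Each score may be
distorted by an unknown increasing function that varies freely with the
controls. No labels or near-certain predictions are needed, and the outcome
may be a single binary variable. A connected set of pairwise rankings
guarantees identification of the class means if and only if every class
enters at least two of them. Two classes never suffice, and neither do
one-versus-rest rankings. We also find the statistical price of giving up
calibration. With log-odds variance $V$ and ranking error $\delta$, the
minimax error is of order $(n^{-1/2}+\delta)/V$, uniformly as $V\to0$,
against $(n^{-1/2}+\delta)/V^{1/2}$ for regression on a calibrated score. It
rises to $(n^{-1/2}+\delta)/V^{3/2}$ at an explicit degenerate
configuration. An estimator that sees only the ranks of the scores attains
these rates.
\end{abstract}

\begin{keyword}
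latent groups \sep identification \sep ordinal scores \sep miscalibration
\sep minimax rates
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
\noindent
When race, poverty or disease status is missing from a data set, a
classifier's output usually takes its place. \citet{k26a} shows that
regression on such a score recovers the group effect if the score is
calibrated given the controls, and \citet{k26c} extends this to several
classes. Calibration asks that the reported numbers be the true
probabilities in every control cell. A classifier can order units perfectly
and still miss that standard by a wide margin. The remedies in those papers
are to collect labels, or to accept a bias bound proportional to the
calibration error.

Consider a lending audit that uses race probabilities computed from surname
and address \citep{elliott}. If people become applicants at rates that depend
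on race and credit characteristics, the odds of any two races are multiplied
by an unknown factor in each credit cell. If the classifier is overconfident,
the odds are raised to an unknown power. Both errors destroy calibration, yet
neither changes which of two applicants in a cell has the higher odds of
being Black rather than White. Other classifiers, such as margin classifiers
trained on one pair of classes at a time, report no probabilities to begin
with.

This paper asks: \emph{can the size of a latent group effect be identified
from scores that carry only ordinal information?} With two classes it cannot.
With three or more it can, because log-odds add up around a triangle of
classes. That identity turns three rankings into a numerical scale, and the
outcome supplies the unit and origin of the scale.

There are four contributions. The first is point identification from the
conditional mean of one outcome, with a closed-form expression for each class
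mean (Theorem~\ref{thm:mean}). An arbitrarily small open set of log-odds is
enough. When the effects are not all zero, the true membership probabilities
are recovered as well.

The second is an exact account of which rankings are needed. The condition is
that every class be compared with two others. With a richer outcome it
separates into one condition per class (Theorem~\ref{thm:law}). When it
fails, we construct observationally equivalent models
(Proposition~\ref{prop:fail}).

The third is the minimax rate, jointly in the sample size, the spread of the
log-odds and the ranking error (Theorem~\ref{thm:minimax}). Away from a
degenerate configuration, calibration is worth a factor of $1/V$ in sample
size, where $V$ is the variance of the log-odds. This bears on two questions
raised by \citet{k26a}: what monotonicity of the calibration error can
deliver, and what happens as the score variance vanishes.

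The fourth is $\sqrt n$ inference on average effects when both the effects
and the miscalibration vary with continuous controls
(Proposition~\ref{prop:dml}).

Three strands of earlier work are relevant. The \emph{proxy-based disparity}
literature gives bounds without an exclusion restriction \citep{kallus} and
point identification with one \citep{mccartan,k26a,k26c}, taking the
membership probabilities as correct. Recent work relaxes this with labelled
units \citep{k26b,liyang} or with several noisy labels \citep{hanada}. We
retain exclusion and use neither.

In the \emph{misclassification and mixture} literature, exclusion alone gives
only partial identification \citep{hks}. Point identification comes from a
further conditionally independent variable \citep{mahajan,hu,allman}, from
tail conditions \citep{jhs}, from restrictions on the outcome noise
\citep{chl}, or from a parametric link \citep{hausman}. The closest result is
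the identifiability of mixtures with multinomial-logit weights
\citep{jiang}. There the index is assumed linear in observed covariates. Here
no functional form is assumed, and any that appears is derived from the
rankings.

Finally, the principle that three linked orderings determine a cardinal scale
belongs to \emph{conjoint measurement} \citep{debreu,lucetukey}, and rests on
Pexider's equation \citep{aczel}. Lemma~\ref{lem:cycle} is a version of that
principle and is not new. Our first estimation step resembles the additive
principal components of \citet{donnell}. It differs from pairwise coupling
\citep{hastie}, which starts from pairwise probabilities. To our knowledge,
the identification of latent effects from rankings, the graph criterion and
the minimax rate are new.

Section~\ref{sec:model} states the model and Section~\ref{sec:ident} the
identification results. Section~\ref{sec:minimax} treats estimation and
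ranking error, and Section~\ref{sec:dml} continuous controls.
Sections~\ref{sec:disc} and~\ref{sec:concl} discuss and conclude. All proofs
are in the Appendix.

\section{Model and Assumptions}
\label{sec:model}
\noindent
The data are i.i.d.\ copies of $(Y,W)$, taking values in standard Borel
spaces. The class $G\in\{1,\dots,K\}$ is never observed. The features $W$
include controls $X$ and one real score $S_{jk}$ for each edge $\{j,k\}$,
$j<k$, of a known \emph{comparison graph} $H$ on the classes. Write
\[
q_k:=\Pbb(G=k\mid W),\qquad \ell_k:=\log(q_k/q_K),
\]
and suppose throughout that every $q_k$ is positive. Both $q$ and $\ell$ are
unknown. We regard $\ell$ as a point of $\R^{K-1}$, or equivalently of $\R^K$
modulo common shifts.

\begin{assumption}[Structural conditional mean]
\label{a:mean}
$\E|Y|<\infty$, and $\E[Y\mid G,W]=\beta_G(X)$ for some functions
$\beta_1,\dots,\beta_K$.
\end{assumption}

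The group effects are the contrasts $\beta_j-\beta_k$. The
constant-coefficient model of \citet{k26a,k26c} is the case
$\beta_k(X)=\mu(X)+\tau_k$. Assumption~\ref{a:mean} gives
\begin{equation}
\E[Y\mid W]=M_{\beta(X)}(\ell),\qquad
M_\beta(\ell):=\frac{\sum_k\beta_ke^{\ell_k}}{\sum_ke^{\ell_k}}.
\label{eq:M}
\end{equation}

\begin{assumption}[Correct pairwise ranking]
\label{a:rank}
For each edge of $H$, $\ell_j-\ell_k=\psi_{jk}(S_{jk},X)$, where the unknown
function $\psi_{jk}$ is strictly increasing in its first argument.
\end{assumption}

Thus, among units of class $j$ or $k$ with the same controls, a higher score
means a higher chance of class $j$. In the language of classification, each
score traces the optimal ROC curve for its pair.

\begin{remark}[Relation to calibration]
\label{rem:cal}
If $W=(p,X)$ and the probability vector $p$ is conditionally calibrated,
Assumption~\ref{a:rank} holds on the complete graph with $S_{jk}=p_j/p_k$. It
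survives any $X$-dependent change of class priors or temperature, and any
separate increasing transformation of each score. It is still a substantive
restriction: given $S_{jk}$ and $X$, the remaining features must not help to
separate $j$ from $k$. Label smoothing, for example, generally violates it
when $K\ge3$. Section~\ref{sec:minimax} quantifies the cost of violations.
\end{remark}

\begin{assumption}[Residual variation]
\label{a:var}
For almost every $x$ there is an open ball in $\R^{K-1}$ in which every set
of positive Lebesgue measure has positive probability under the law of $\ell$
given $X=x$.
\end{assumption}

This is a continuous version of the requirement that the score vary given the
controls. The ball can be small and far from any vertex of the probability
simplex. The following lemma is the point at which a third class matters.

\begin{lemma}[Cycles fix the scale]
\label{lem:cycle}
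Let $r\ge3$ and let $h_1,\dots,h_r$ be monotone. Suppose that
$\sum_ih_i(d_i)=0$ almost everywhere on a convex, relatively open subset of
$\{d\in\R^r:\sum_id_i=0\}$. Then each $h_i$ is affine on the range of $d_i$,
and all have the same slope.
\end{lemma}

When $H$ is complete and $K\ge3$, any increasing transformations of the
scores that add up like log-odds therefore equal, on the ball, the
differences of $T\ell+c$, for some $T>0$ and some vector $c$.

\section{Identification}
\label{sec:ident}
\noindent
A quantity is \emph{identified} if it is the same in every $K$-class model
that satisfies Assumptions~\ref{a:mean} and~\ref{a:rank} and generates the
observed law of $(Y,W)$. Competing models need not satisfy
Assumption~\ref{a:var}.

\begin{theorem}[Identification from one conditional mean]
\label{thm:mean}
Let Assumptions~\ref{a:mean}--\ref{a:var} hold. Suppose that $H$ is connected
and that every class has at least two neighbours.
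\begin{enumerate}[label=\textup{(\alph*)}]
\item The class means $\beta_1(X),\dots,\beta_K(X)$ are identified.
\item Where they are not all equal, $q$ is identified for the units whose
log-odds lie in any ball as in Assumption~\ref{a:var}.
\item Let $H$ be complete and fix $X=x$. On such a ball write $m=\E[Y\mid W]$
as a function of $T\ell+c$, let subscripts denote partial derivatives, and
put $\kappa_{jk}:=m_{jk}/(m_jm_k)$, which does not depend on $(T,c)$. For
distinct $i,j,k$, at any point with $m_im_jm_k\neq0$,
\begin{equation}
\beta_k(x)=m-\frac{2}{\kappa_{ik}+\kappa_{jk}-\kappa_{ij}} .
\label{eq:closed}
\end{equation}
\end{enumerate}
\end{theorem}

With a calibrated score, an effect is read from a slope. Without calibration,
a slope confounds the effect with the sensitivity of the true probability to
the score. Formula~\eqref{eq:closed} uses interactions instead. Evidence for
class $j$ dilutes evidence for class $k$, and the normalised interaction is
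$\kappa_{jk}=-(\beta_j-m)^{-1}-(\beta_k-m)^{-1}$, in which no probability
appears. Three classes give three such equations in three unknowns.

Two classes may have the same mean in Theorem~\ref{thm:mean}. It therefore
covers a binary contrast, provided the classifier resolves one of the two
groups into subgroups. If part (b) applies to almost every unit, the marginal
means $\E[Y\mid G=k]=\E[\beta_k(X)q_k]/\E[q_k]$ are identified too.

When the outcome distinguishes all the classes, fewer rankings are needed and
the graph need not contain a cycle.

\begin{theorem}[Identification class by class]
\label{thm:law}
Replace Assumption~\ref{a:mean}, for true and competing models, by
conditional independence of $Y$ and $W$ given $(G,X)$. Let
Assumptions~\ref{a:rank} and~\ref{a:var} hold for an arbitrary graph $H$.
Suppose that the laws $F_k$ of $Y$ given $(G=k,X)$ are linearly independent.
Then $F_k$ is identified if every class $j\ne k$ has a neighbour other than
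$k$.
\end{theorem}

With three classes, a single ranking of class 1 against class 2 identifies
the whole outcome distribution of class 3. Among units with a common value of
$S_{12}$, the outcome law moves along a line that passes through $F_3$, and
two such lines meet only there. The probability $q_3$ is left entirely
unrestricted.

Neither graph condition can be weakened.

\begin{proposition}[Identification failure]
\label{prop:fail}
Let Assumptions~\ref{a:mean} and~\ref{a:var} hold, with
$\min_kq_k\ge\eps>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that Assumption~\ref{a:rank} holds and that some $j\ne k$ has
no neighbour other than $k$. For every $t\in[0,\eps)$ there is an
observationally equivalent model satisfying
Assumptions~\ref{a:mean}--\ref{a:var} in which $\beta_k$ becomes
$(\beta_k+t\beta_j)/(1+t)$ and the other means are unchanged. The same holds
for $F_k$ in the setting of Theorem~\ref{thm:law}.
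\item Suppose instead that the scores are one-versus-rest rankings: each
$q_k$ is an unknown strictly increasing function of a score $S_k$, given $X$.
If $K\ge3$, the vector of contrasts at each $x$ is identified up to a positive
factor. That factor is not identified.
\end{enumerate}
\end{proposition}

Part (a) always applies when $K=2$. Together with Theorem~\ref{thm:mean}, it
shows that for a connected graph, distinct means and probabilities bounded
away from zero, identification holds exactly when no class is a leaf. Part
(b) separates the two usual ways of reducing a multiclass problem to binary
ones. Only pairwise rankings determine the size of an effect.

\section{Estimation and Robustness to Ranking Error}
\label{sec:minimax}
\noindent
In this section $K\ge3$, the graph is complete, and we work within one
control cell. Fix $A\ge2K$. For $\sigma\in(0,1]$, $\gamma\in[0,\frac12]$ and
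$\delta\ge0$, let $\mathcal P(\sigma,\gamma,\delta)$ consist of the models
with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assumption~\ref{a:mean} holds, $|\beta_k|\le1$ and
$\Var(Y\mid W)\le A$.
\item $\|\ell-\ell^0-sU\|_\infty\le\delta$ for some $\ell^0\in[-A,A]^{K-1}$,
some $s\in[\sigma/A,A\sigma]$, and a random vector $U\in[-1,1]^{K-1}$ whose
density relative to the uniform law lies in $[1/A,A]$.
\item $S_{jk}=\phi_{jk}(\ell_j-\ell_k+\eta_{jk})$, where
$\phi_{jk}:\R\to\R$ is strictly increasing and $|\eta_{jk}|\le\delta$.
\item With $m_0:=M_\beta(\ell^0)$, the third largest of the numbers
$|\beta_k-m_0|$ is at least $\gamma$ times the largest.
\end{enumerate}
The log-odds variance $V$ is of order $\sigma^2$ when $\delta\ll\sigma$. The
tolerance $\delta$ allows misranking of units with similar odds, and also
discrete features. No regularity is imposed on $\phi_{jk}$. Condition (iv) is
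empty at $\gamma=0$ and always holds when all effects are zero. If the means
take two values, as in a binary contrast, it holds with a positive $\gamma$
that depends only on $K$ and $A$.

The estimator has two steps. Write $\Pn$ for the sample average. First, choose
nondecreasing functions $f_{jk}:\R\to[-2,2]$ to minimise
\begin{equation}
\sum_{j<k<K}\Pn\bigl|f_{jK}(S_{jK})-f_{kK}(S_{kK})-f_{jk}(S_{jk})\bigr|
\label{eq:step1}
\end{equation}
subject to
$n^{-2}\sum_{i,i'}|f_{1K}(S_{1K,i})-f_{1K}(S_{1K,i'})|\ge1/(4A)$. This is a
linear programme in the fitted values, and it uses only the ranks of the
scores. Set $\hat U_k:=\hat f_{kK}(S_{kK})$, or return $\hat\beta=0$ if the
programme is infeasible. Second, with $B:=50A^2$, minimise
\begin{equation}
Q(\beta',c',t):=\sup_{\|v\|_\infty\le1}
\Bigl|\Pn\,e^{v^\top\hat U}\bigl\{Y-M_{\beta'}(c'+t\hat U)\bigr\}\Bigr|
\label{eq:step2}
\end{equation}
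over $\beta'\in[-1,1]^K$, $c'\in[-B,B]^{K-1}$ and $t\in[\sigma/B,B\sigma]$.
Let $\hat\beta$ be the first component of a minimiser. The exponential
weights are those of \citet{bierens}.

\begin{theorem}[Minimax rate]
\label{thm:minimax}
Put
\[
r_n:=\min\Bigl\{1,\;\frac{n^{-1/2}+\delta}{\sigma^2(\gamma+\sigma)}\Bigr\}.
\]
There are constants $c,C>0$, depending only on $K$ and $A$, such that for all
$n,\sigma,\gamma,\delta$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\|\hat\beta-\beta\|_\infty\le Cr_n$ throughout
$\mathcal P(\sigma,\gamma,\delta)$;
\item every estimator of $\beta_1-\beta_2$ has mean absolute error at least
$cr_n$ at some model in $\mathcal P(\sigma,\gamma,\delta)$ with a binary
outcome.
\end{enumerate}
\end{theorem}

For fixed $\sigma$ and exact rankings the rate is $n^{-1/2}$, although the
distortions are infinite-dimensional and possibly discontinuous. The bound is
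uniform near zero effects, where the probabilities themselves cease to be
identified. The size of the calibration error does not enter. Only the
ranking error does.

For regression on a calibrated score, the standard error and the bias bound
of \citet{k26a,k26c} are of order $n^{-1/2}/\sigma$ and $\delta/\sigma$, with
$\delta$ now the calibration error. The effective sample size is thus $nV$
with calibration and $nV^2$ without it. It falls to $nV^3$ when all but two
class means coincide with the central mean $m_0$, which is the case in which
\eqref{eq:closed} degenerates at the centre of the design. The estimator needs
neither $\gamma$ nor $\delta$. It does use the order of $\sigma$. Some lower
bound on $\sigma$ is unavoidable, since a flat regression can reflect either
a zero effect or an uninformative score.

\section{Continuous Controls and Neyman Orthogonality}
\label{sec:dml}
\noindent
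Suppose now that the classifier reports a probability vector $p$ over
$K\ge3$ classes, with $W=(p,X)$ and $S_{jk}=\log(p_j/p_k)$ for all pairs. Put
$\lambda_k:=\log(p_k/p_K)$. Assume that, given $X$, the vector $\lambda$ has a
density that is positive on a connected open set and zero elsewhere. Under
Assumption~\ref{a:rank}, Lemma~\ref{lem:cycle} applied to the functions
$\psi_{jk}$ gives $\ell=c(X)+T(X)\lambda$ locally, and hence on the whole set.
Therefore
\[
\E[Y\mid W]=M(\theta(X),\lambda):=M_{\beta(X)}\bigl(c(X)+T(X)\lambda\bigr),
\qquad\theta:=(\beta,c,T).
\]
Let $\Lambda(X):=\E[\nabla_\theta M\,\nabla_\theta M^\top\mid X]$, and let $J$
be the matrix with $J\theta=\beta$. Define
\begin{equation}
\varphi(\theta,\Lambda):=J\theta+J\Lambda^{-1}\nabla_\theta M(\theta,\lambda)
\{Y-M(\theta,\lambda)\}.
\label{eq:score}
\end{equation}
This is the standard orthogonal score for a model with varying coefficients
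\citep{farrell,dml}. What has to be shown is that $\Lambda$ can be inverted.

\begin{proposition}[Inference on average effects]
\label{prop:dml}
In this setting, let Assumptions~\ref{a:mean} and~\ref{a:rank} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Lambda(x)$ is nonsingular whenever the $\beta_k(x)$ are not all equal.
\item Let $Y$ and $\lambda$ be bounded, and let $(\hat\theta,\hat\Lambda)$ be
computed from an independent sample. Suppose that $\theta$ and $\hat\theta$
take values in a fixed compact set, that $\Lambda$ and $\hat\Lambda$ are
symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$, and
that both estimates have $L^2$ error $o_P(n^{-1/4})$. Then
\[
\sqrt n\,\bigl\{\Pn\varphi(\hat\theta,\hat\Lambda)-\E\beta(X)\bigr\}
\xrightarrow{d}\mathcal N\bigl(0,\Var\varphi(\theta,\Lambda)\bigr),
\]
and the sample covariance of $\varphi(\hat\theta,\hat\Lambda)$ is consistent.
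\end{enumerate}
\end{proposition}

\section{Discussion}
\label{sec:disc}
\noindent
Two practical points follow. First, an analyst who wants a binary contrast
should keep the full multiclass output. Collapsing it to one probability
discards the information that makes calibration dispensable. Second, the
assumptions can be refuted without labels. Three separately trained scores
must admit increasing transformations that add up, which is a restriction on
the features alone. In each control cell, the regression must then belong to
the $2K$-parameter family in~\eqref{eq:step2}.

The results have limits. The exclusion restriction in Assumption~\ref{a:mean}
is retained. The factor $1/V$ in sample size can be large for weak scores.
The constants in Theorem~\ref{thm:minimax} are not explicit, and we report no
simulations. That theorem concerns a single control cell, while
Proposition~\ref{prop:dml} requires nonzero effects and assumes rates for the
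nuisance estimates. The minimax rate with continuous controls, and for
incomplete graphs, remains open.

\section{Conclusion}
\label{sec:concl}
\noindent
With two latent classes, correct ranking cannot replace calibration. With
three or more it can: pairwise rankings and one outcome identify the class
means, provided the comparisons are connected and each class enters two of
them. The means can be estimated at the parametric rate from ranks, and
Theorem~\ref{thm:minimax} gives the exact order of what is lost.

\appendix
\renewcommand{\thesection}{A}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{Appendix}
\noindent
In the identification proofs we condition on $X=x$ and suppress it. Primes
mark a competing model.

\subsection{Proof of Lemma~\ref{lem:cycle}}
\noindent
Use $d_1,\dots,d_{r-1}$ as coordinates. Monotone functions are locally
integrable, so we may differentiate in the sense of distributions. The
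operator $\partial_1\partial_2$ annihilates every term except
$h_r(-d_1-\dots-d_{r-1})$, so $h_r$ has second derivative zero. By symmetry
every $h_i$ is affine almost everywhere, and by monotonicity everywhere on its
open interval. Applying $\partial_i$ shows that $h_i$ and $h_r$ have the same
slope.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mean}}
\noindent
On each edge, $\ell'_j-\ell'_k=h_{jk}(\ell_j-\ell_k)$, where
$h_{jk}=\psi'_{jk}\circ\psi_{jk}^{-1}$ is strictly increasing. By
Assumption~\ref{a:var}, $h_{jk}$ is defined at almost every value that
$\ell_j-\ell_k$ takes on the ball, and we extend it monotonically. For the
reverse orientation put $h_{kj}(d):=-h_{jk}(-d)$. Since $H$ is connected,
$\ell'$ is a function of $\ell$. Almost everywhere on the ball, the edge
relations hold and
\begin{equation}
M_\beta(\ell)=M_{\beta'}(\ell').
\label{eq:same}
\end{equation}

\noindent\textit{Step 1 (equal means).}
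Suppose that every $\beta_k$ equals $b$. Then
$\sum_k(\beta'_k-b)e^{\ell'_k}=0$. Take a spanning tree rooted at $K$, and let
$d_e$ be the log-odds of child against parent on edge $e$. The $d_e$ are
coordinates on the ball, and the $e^{\ell'_k}$ are distinct monomials in the
variables $\exp h_e(d_e)$. Each $h_e$ is injective, so by Fubini's theorem a
nonzero polynomial in these variables vanishes only on a null set. Hence every
$\beta'_k$ equals $b$. From now on the $\beta_k$ are not all equal.

\smallskip\noindent\textit{Step 2 (classes that do not disconnect $H$).}
Let $H-k$ be connected. Class $k$ has at least two edges, and any two of them
lie on a common cycle. By Lemma~\ref{lem:cycle}, the functions $h_{kj}$ are
affine with a common slope $T>0$.

Consider a line segment in the ball along which the odds among the classes
other than $k$ are fixed. Because $H-k$ is connected, the same odds are fixed
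in the competing model. Let $\bar\beta$ and $\bar\beta'$ be the
probability-weighted means of those classes in the two models, and put
$z:=q_k/(1-q_k)$. The competing odds of class $k$ are $az^T$ for a constant
$a>0$. On almost every such segment, \eqref{eq:same} reads
\[
\bar\beta+(\beta_k-\bar\beta)\frac{z}{1+z}
=\bar\beta'+(\beta'_k-\bar\beta')\frac{az^T}{1+az^T}
\]
for $z$ in an interval. Both sides are real-analytic on $(0,\infty)$, so they
agree there. The limits at $0$ and $\infty$ give $\bar\beta=\bar\beta'$ and
$\beta_k=\beta'_k$. The linear form $\sum_{j\ne k}(\beta_j-\beta_k)q_j$ is not
zero, so $\bar\beta\ne\beta_k$ on almost every segment. It follows that
$az^T=z$. Thus $q'_k=q_k$ almost everywhere on the ball.

\smallskip\noindent\textit{Step 3 (the remaining classes).}
Extend any edge to a maximal simple path, with ends $i$ and $k$. All
neighbours of an end lie on the path, so deleting that end leaves $H$
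connected. Step 2 gives $\ell'_i-\ell'_k=\ell_i-\ell_k$, that is,
$\sum_eh_e(d_e)=\sum_ed_e$ along the path. The $d_e$ on a path are linearly
independent, so each $h_e(d)-d$ is constant, almost everywhere and then by
monotonicity everywhere on its interval.

This holds for every edge, so on the ball $q'_j=w_jq_j/\sum_lw_lq_l$ for
positive constants $w_j$. From $q'_k=q_k$ we get $\sum_lw_lq_l=w_k$ on an open
subset of the simplex, so the $w_l$ are equal and $q'=q$. Finally,
$\sum_l(\beta_l-\beta'_l)q_l=0$ on that open set gives $\beta'=\beta$. This
proves (a) and (b).

\smallskip\noindent\textit{Part (c).}
Differentiating~\eqref{eq:M} in $\ell$ gives $m_k=q_k(\beta_k-m)$ and, for
$j\ne k$, $m_{jk}=-q_jm_k-q_km_j$. Hence
$\kappa_{jk}=-(\beta_j-m)^{-1}-(\beta_k-m)^{-1}$, and
$\kappa_{ik}+\kappa_{jk}-\kappa_{ij}=-2/(\beta_k-m)$. Passing to $T\ell+c$
divides both $m_{jk}$ and $m_jm_k$ by $T^2$.\hfill$\square$

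\subsection{Proof of Theorem~\ref{thm:law}}
\noindent
We have $\sum_jq_jF_j=\sum_jq'_jF'_j$ almost surely. By
Assumption~\ref{a:var} the left-hand sides span a space of dimension $K$, so
the $F'_j$ form a basis of it. Write $F_i=\sum_jL_{ji}F'_j$. Then $L$ is
invertible, its columns sum to one, and $q'=Lq$.

Let $j\ne k$ have a neighbour $l\ne k$. Almost everywhere on an open cone of
vectors $q$, the smooth function $(Lq)_j/(Lq)_l$ equals a function of
$q_j/q_l$. Its derivative in $q_k$ therefore vanishes, which gives
$L_{jk}(Lq)_l=L_{lk}(Lq)_j$. Rows $j$ and $l$ of $L$ are linearly
independent, so $L_{jk}=0$. This holds for every $j\ne k$. Hence $L_{kk}=1$
and $F_k=F'_k$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:fail}}
\noindent
\textit{Part (a).}
Obtain $G'$ by relabelling each unit of class $j$ as $k$ with probability
$tq_k/q_j<1$, independently of $Y$ given $(G,W)$. The observables are
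unchanged. We have $q'_j=q_j-tq_k$ and $q'_k=(1+t)q_k$. Given $W$, the new
class $k$ mixes the old classes $k$ and $j$ in the fixed ratio $1:t$. This
gives the stated mean and law, and preserves exclusion. The ratio $q'_j/q'_k$
is an increasing affine function of $q_j/q_k$. No other edge involves $j$, and
the odds on the other edges change by constant factors, so
Assumption~\ref{a:rank} holds. Assumption~\ref{a:var} holds because
$q\mapsto q'$ is linear and invertible.

\smallskip\noindent\textit{Part (b).}
A competing model has $q'_k=h_k(q_k)$ with $h_k$ strictly increasing and
$\sum_kh_k(q_k)=1$. After recentring, Lemma~\ref{lem:cycle} gives $q'=Tq+c$ on
an open set, with $T>0$. Equality of the regressions then shows that
$T\beta'_k-\beta_k$ does not depend on $k$. This is identification up to a
factor.

For $0\le t<K\eps$, draw $G'$ given $W$ with probabilities
$(q_k-t/K)/(1-t)$. Let $G''$ equal $G'$ with probability $1-t$, and be uniform
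otherwise. Then $G''$ has probabilities $q$ given $W$. Draw $Y$ from its
original law given class $G''$ and features $W$. The observables have their
original law, the one-versus-rest rankings are correct for $G'$, and all
contrasts for $G'$ are multiplied by $1-t$.\hfill$\square$

\subsection{Three stability lemmas}

\begin{lemma}[Approximate additivity]
\label{lem:pexider}
There is a constant $C$ such that, for all $h_1,h_2\in L^1[-1,1]$ and
measurable $h_3$,
\begin{multline*}
\min_{T,b_1,b_2}\sum_{i=1}^2\int_{-1}^1|h_i(u)-Tu-b_i|\,du\\
\le C\iint_{[-1,1]^2}|h_1(u)-h_2(v)-h_3(u-v)|\,du\,dv .
\end{multline*}
\end{lemma}

\begin{proof}
Suppose not. Subtracting the best affine fit and rescaling, we get a sequence
for which the left side and $\|h_1\|_1+\|h_2\|_1$ both equal one, while the
double integral tends to zero. Then $h_3$ is bounded in
$L^1[-\frac32,\frac32]$. Integrate in $v$ against a smooth density $\omega$
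supported in $(-\frac12,\frac12)$. This shows that $h_1$ equals a bounded
constant plus $h_3*\omega$, up to an error tending to zero in $L^1[-1,1]$. The
convolutions are uniformly bounded and Lipschitz on $[-1,1]$, so $h_1$
converges in $L^1$ along a subsequence. The same holds for $h_2$. In the
limit, $h_1(u)-h_2(v)$ is annihilated by $\partial_u+\partial_v$, so $h_1$ and
$h_2$ are affine with a common slope. The left side then tends to zero, a
contradiction.
\end{proof}

\begin{lemma}[Moments control derivatives]
\label{lem:moments}
Let $\Delta(u)=M_\beta(\ell^0+su)-M_{\beta'}(\ell^1+s'u)$ on $[-1,1]^{K-1}$,
with $\ell^0,\ell^1,s,s'$ in a fixed bounded set. Let $U$ have density in
$[1/A,A]$ relative to the uniform law, and fix $a>0$. Then, uniformly over
these choices,
\[
\|\Delta\|_{C^3}\le C\sup_{\|v\|_\infty\le a}\bigl|\E\,e^{v^\top U}\Delta(U)\bigr| .
\]
\end{lemma}

\begin{proof}
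Write $\Delta=N/D$, where $D$ is the product of the two denominators. The
function $D$ is bounded away from zero and has bounded derivatives. The
numerator $N$ is a linear combination of at most $K^2$ exponentials with
bounded exponents. In each variable it therefore solves a monic linear
differential equation of order $K^2$, with constant coefficients in a compact
set. Over all such equations and all initial data of unit norm, compactness
bounds the supremum of the solution on $[-1,1]$ from below and that of its
derivative from above. Thus $\|\partial_jN\|_\infty\le C\|N\|_\infty$. Each
derivative of $N$ has the same form, so
$\|\Delta\|_{C^3}\le C\|\Delta\|_\infty$.

If the lemma failed, there would be a sequence along which the moments of
$\Delta/\|\Delta\|_\infty$ tend to zero. Along a subsequence these functions
converge uniformly to some $\Delta_*\neq0$, and the densities converge weak-$*$
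to some $f_*\ge1/A$. The Laplace transform of $\Delta_*f_*$ vanishes near the
origin, so $\Delta_*=0$, a contradiction.
\end{proof}

For the third lemma, expand around a point $\ell^0$ with probabilities $q^0$
and mean $m_0$. Given $T>0$, put $w_k:=Tq^0_k$ and $g_k:=w_k(\beta_k-m_0)$.
Then $\sum_kw_k=T$, $\sum_kg_k=0$, and
\begin{equation}
R(y):=M_\beta(\ell^0+Ty)=m_0+\frac{\sum_kg_ke^{Ty_k}}{\sum_kw_ke^{Ty_k}},
\qquad \beta_k=m_0+\frac{g_k}{w_k}.
\label{eq:R}
\end{equation}
Since $\sum_k\partial_kR=0$, derivatives in $y_K$ are determined by the
others. At $y=0$, for $j\neq k$,
\begin{equation}
\begin{aligned}
R_k&=g_k, & R_{jk}&=-(g_jw_k+g_kw_j),\\
R_{kk}&=g_k(T-2w_k), & R_{kkk}&=g_k\{\tfrac32(T-2w_k)^2-\tfrac12T^2\}.
\end{aligned}
\label{eq:jet}
\end{equation}
The second line follows because, along the $k$th axis,
$R=m_0+g_kz/(1+w_kz)$ with $z=(e^{Ty_k}-1)/T$.

\begin{lemma}[Derivatives control means]
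\label{lem:jet}
Let $R$ and $R'$ have the form~\eqref{eq:R}, with all $w_k,w'_k$ in a fixed
compact subset of $(0,\infty)$. Let $R$ satisfy condition \textup{(iv)} and let
$\sigma\in(0,1]$. If the derivatives of $R-R'$ at zero of each order $i\le3$
are at most $\eps\sigma^{-i}$ in absolute value, then
\[
\|\beta-\beta'\|_\infty+\|g\|_\infty\|w-w'\|_\infty
\le\frac{C\eps}{\sigma^2(\gamma+\sigma)} .
\]
\end{lemma}

\begin{proof}
We have $|m_0-m'_0|\le\eps$ and $\|g-g'\|_\infty\le\eps/\sigma$. The function
$R'$ is linear in $(m'_0,g')$. Replacing these by $(m_0,g)$ changes $\beta'$
and the derivatives by $O(\eps/\sigma)$, so we may assume that they agree. Put
$v:=w'-w$. Since $\beta_k-\beta'_k=g_kv_k/(w_kw'_k)$, it suffices to bound
$\|g\|_\infty\|v\|_\infty$, and we may assume $g\ne0$.

Relabel so that $|g_1|\ge|g_2|\ge\cdots$. Then $|g_2|\ge|g_1|/(K-1)$, and (iv)
gives $|g_3|\ge c\gamma|g_1|$. By~\eqref{eq:jet}, the numbers
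$e_{jk}:=g_jv_k+g_kv_j$, $j\ne k$, are $O(\eps/\sigma^2)$. If $\gamma>0$, the
identity
\[
2g_2g_3v_1=g_3e_{12}+g_2e_{13}-g_1e_{23}
\]
gives $|g_1v_1|\le C\eps/(\sigma^2\gamma)$.

For any $\gamma$, the expression for $R_{11}$ bounds
$|g_1|\,|(T-2w_1)-(T'-2w'_1)|$ by $C\eps/\sigma^2$. The expression for
$R_{111}$ then bounds $|g_1|\,|T^2-T'^2|$, and hence $|g_1|\,|T-T'|$, by
$C\eps/\sigma^3$. So $|g_1v_1|\le C\eps/\sigma^3$. Take the smaller of the two
bounds, and use $|g_1v_j|\le|e_{1j}|+|g_1v_1|$ for $j\neq1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}
\noindent
Constants depend only on $K$ and $A$. The error never exceeds $2$, so we may
assume that $n^{-1/2}+\delta\le c_0\sigma^2$ for a small constant $c_0$. Put
$\rho:=3\delta/s$, $U_K:=0$ and $D_{jk}:=U_j-U_k$. By (ii) and (iii), $S_{jk}$
is a strictly increasing function of a variable $\tilde D_{jk}$ with
$|\tilde D_{jk}-D_{jk}|\le\rho$.

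Let $Z_1$ be the supremum of $|(\Pn-\E)|F||$ over all sums $F$ of three
monotone functions, each bounded by $10$ and each depending on one of the
$D_{jk}$. A bounded monotone function is a constant plus a mixture of
indicators of half-lines. Symmetrisation and the contraction inequality
therefore give $\E Z_1\le Cn^{-1/2}$ \citep{vdvw}. Put $\eps_1:=\rho+Z_1$.
Expectations of fitted functions below refer to a fresh observation.

\smallskip\noindent\textit{Step 1 (the ranks recover $U$ up to scale and shift).}
The variables $\tilde D_{jk}$, truncated to $[-2,2]$, are nondecreasing
functions of the scores. They give the value $O(\rho)$ in~\eqref{eq:step1}.
The Lebesgue density of $U_1$ is at most $A/2$, so two independent copies of
$U_1$ have mean absolute difference at least $1/(2A)$. By Chebyshev's
inequality, this candidate is feasible with probability $1-O(1/n)$. Let
$\Omega$ be the event that it is feasible and that $\eps_1\le c_1$, for a small
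constant $c_1$. If $c_0$ is small enough, $\Pbb(\Omega^c)\le Cn^{-1/2}$. We
work on $\Omega$.

Write $\hat f_{jk}(S_{jk})=h_{jk}(\tilde D_{jk})$, with
$h_{jk}:\R\to[-2,2]$ nondecreasing. Then
\[
|h_{jk}(\tilde D_{jk})-h_{jk}(D_{jk})|\le h_{jk}(D_{jk}+\rho)-h_{jk}(D_{jk}-\rho).
\]
The right side has expectation $O(\rho)$, because $D_{jk}$ has a bounded
density. Its sample mean is therefore $O(\eps_1)$. Optimality
in~\eqref{eq:step1} now gives
\[
\E|h_{jK}(U_j)-h_{kK}(U_k)-h_{jk}(U_j-U_k)|\le C\eps_1,\qquad j<k<K.
\]
The density of $U$ is bounded below, so Lemma~\ref{lem:pexider} applies to
each pair $(1,k)$. The resulting slopes all approximate $h_{1K}$, so they
differ by $O(\eps_1)$. Hence there are $T$ and $b$ with
$\int_{-1}^1|h_{kK}(u)-Tu-b_k|\,du\le C\eps_1\le1$ for every $k<K$. This forces
$|T|\le5$ and $|b_k|\le3$. Using $Z_1$ once more,
\begin{equation}
\Pn\|\hat U-TU-b\|_1\le C\eps_1 .
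\label{eq:first}
\end{equation}
The constraint in the first step gives $1/(4A)\le2|T|+C\eps_1$. Monotonicity
gives $\int_{-1}^1uh_{1K}(u)\,du\ge0$, so $T\ge-C\eps_1$. Thus
$T\ge1/(16A)$.

\smallskip\noindent\textit{Step 2 (the moment criterion).}
Let $\zeta:=Y-\E[Y\mid W]$ and
$Z_2:=\sup_{\|v\|_\infty\le1}|\Pn e^{v^\top\hat U}\zeta|$, taking $\hat U=0$ if
the first step is infeasible. The vector $\hat U$ is bounded and depends only
on $W_1,\dots,W_n$. Expanding the exponential and conditioning on these
variables,
\[
\E Z_2\le\sum_\alpha\E|\Pn\hat U^\alpha\zeta|/\alpha!\le Cn^{-1/2}.
\]
For a candidate $(\beta',c',t)$ put
$\Delta(u):=M_\beta(\ell^0+su)-M_{\beta'}(c'+tb+tTu)$. The function $M$ is
Lipschitz and $t\le B\sigma$. By (ii) and~\eqref{eq:first},
\[
\Pn e^{v^\top\hat U}\{Y-M_{\beta'}(c'+t\hat U)\}
=\Pn e^{v^\top\hat U}\Delta(U)+O(Z_2+\delta+\sigma\eps_1).
\]
Using~\eqref{eq:first} in the exponent,
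\[
\Pn e^{v^\top\hat U}\Delta(U)
=e^{v^\top b}\,\E\,e^{Tv^\top U}\Delta(U)+O(\eps_1\|\Delta\|_\infty+Z_3).
\]
Here $Z_3$ is the supremum of $|(\Pn-\E)e^{Tv^\top U}\Delta(U)|$ over the
bounded range of all the parameters. This class is Lipschitz in a
finite-dimensional parameter, so $\E Z_3\le Cn^{-1/2}$ \citep{vdvw}. Put
$\eps:=Z_2+Z_3+\delta+\sigma\eps_1$. Since $\sigma\rho\le3A\delta$, we have
$\E\eps\le C(n^{-1/2}+\delta)$.

Apply Lemma~\ref{lem:moments} with $a=1/(16A)$. If $c_1$ is small, the term
$\eps_1\|\Delta\|_\infty$ is absorbed, and every candidate satisfies
\[
Q(\beta',c',t)\ge c\|\Delta\|_{C^3}-C\eps .
\]
The candidate $\beta'=\beta$, $t=s/T$, $c'=\ell^0-tb$ is admissible by the
choice of $B$. It has $\Delta=0$ and so $Q\le C\eps$. The minimiser therefore
has $\|\Delta\|_{C^3}\le C\eps$.

\smallskip\noindent\textit{Step 3 (inversion).}
In the variable $y=\sigma u$, both terms of $\Delta$ have the
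form~\eqref{eq:R}, with weights bounded above and away from zero. Derivatives
of order $i\le3$ of their difference are $O(\eps\sigma^{-i})$.
Lemma~\ref{lem:jet} gives
$\|\hat\beta-\beta\|_\infty\le C\eps/\{\sigma^2(\gamma+\sigma)\}$ on $\Omega$.
Take expectations and add $2\Pbb(\Omega^c)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}
\noindent
Let $U$ be uniform, $S_{jk}=U_j-U_k$, $W=S$, and let $Y$ be binary. Take
$m_0=\frac12$ and
\[
w\propto\bigl(1,\,1+\gamma(K-2),\,1,\dots,1\bigr),\qquad
g=\tfrac18(w_1,\,-w_2,\,\gamma w_3,\dots,\gamma w_K),
\]
with $\sum_kw_k=1$. Then $\sum_kg_k=0$. For $h\in[0,1]$, obtain $w^h$ by
multiplying $w_1$ and $w_2$ by $1+h$, and put $T_h:=\sum_kw^h_k\in[1,2]$. Model
$h$ has
\[
\ell_k=\log(w^h_k/w^h_K)+T_h\sigma U_k,\qquad
\beta^h_k=\tfrac12+g_k/w^h_k\in[\tfrac38,\tfrac58].
\]
It belongs to $\mathcal P(\sigma,\gamma,0)$, where (iv) holds because
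$\gamma\le1/(1+h)$. Its contrast $\beta^h_1-\beta^h_2=1/\{4(1+h)\}$ differs
from that of model $0$ by at least $h/8$.

The regression of model $h$ is $R^h(\sigma U)$, with $R^h$ given
by~\eqref{eq:R} at $(m_0,g,w^h)$. By~\eqref{eq:jet}, $R^h-R^0$ has zero value
and gradient at the origin. Its $(1,2)$ second derivative is
$-h(g_1w_2+g_2w_1)=0$, and its other mixed second derivatives are $O(h\gamma)$.
The rows of the Hessian sum to zero, so the diagonal is $O(h\gamma)$ too. The
third derivatives are $O(h)$ on the unit cube. Hence
\begin{equation}
|R^h(\sigma U)-R^0(\sigma U)|\le Ch\sigma^2(\gamma+\sigma).
\label{eq:close}
\end{equation}

\noindent\textit{Sampling error.}
Take $h=c\min\{1,n^{-1/2}/(\sigma^2(\gamma+\sigma))\}$ with $c$ small. The
scores have the same law in both models. By~\eqref{eq:close}, the
Kullback--Leibler divergence between the two samples is at most one. The
two-point bound \citep[Theorem~2.2]{tsybakov} then gives a risk of at least a
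constant times $h$ in one of the models.

\smallskip\noindent\textit{Ranking error.}
Take $h=c\min\{1,\delta/(\sigma^2(\gamma+\sigma))\}$. In model $h$ the largest
mean is $\beta^h_1$, so
\[
\partial M_{\beta^h}/\partial\ell_1=q_1(\beta^h_1-M_{\beta^h})
\ge q_1q_2(\beta^h_1-\beta^h_2),
\]
which is bounded away from zero on bounded sets of log-odds.
By~\eqref{eq:close}, we can add to $\ell_1$ a function of $U$, bounded by
$\min(\delta,1)$, so that the regression becomes exactly $R^0(\sigma U)$. Keep
the scores unchanged. The modified model lies in
$\mathcal P(\sigma,\gamma,\delta)$ and has the same observable law as model
$0$. Every estimator has risk at least $h/16$ in one of the two. The larger of
the two lower bounds is at least $cr_n$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:dml}}
\noindent
\textit{Part (a).}
If $\Lambda(x)\dot\theta=0$, then $\nabla_\theta M^\top\dot\theta$ vanishes on
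an open set of $\lambda$. At a point $\lambda^0$ of that set, the
$\lambda$-derivatives of $M(\theta+t\dot\theta,\cdot)-M(\theta,\cdot)$ of order
at most three are $O(t^2)$. Write both functions in the form~\eqref{eq:R} with
$y=\lambda-\lambda^0$. The means are not all equal, so $g\ne0$.
Lemma~\ref{lem:jet}, with $\sigma=1$ and $\gamma=0$, shows that $(\beta,w)$
changes by $O(t^2)$. The map $\theta\mapsto(\beta,w)$ is a diffeomorphism on
$\{T>0\}$, so $\dot\theta=0$.

\smallskip\noindent\textit{Part (b).}
Condition on the auxiliary sample. A Taylor expansion of~\eqref{eq:score} gives
\[
\E[\varphi(\hat\theta,\hat\Lambda)\mid X]-\beta(X)
=J(I-\hat\Lambda^{-1}\Lambda)(\hat\theta-\theta)+O(|\hat\theta-\theta|^2).
\]
By the Cauchy--Schwarz inequality its mean is $o_P(n^{-1/2})$. On the given
ranges $\varphi$ is bounded and Lipschitz in $(\theta,\Lambda)$, so
$\varphi(\hat\theta,\hat\Lambda)-\varphi(\theta,\Lambda)$ has $L^2$ norm
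$o_P(1)$. By Chebyshev's inequality its centred sample mean is
$o_P(n^{-1/2})$. The central limit theorem for $\varphi(\theta,\Lambda)$ gives
the limit law, and the same $L^2$ convergence gives consistency of the sample
covariance.\hfill$\square$

\end{document}
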